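\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[boxruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\target}{Program~\ref{prog:target}}
\newcommand{\denoised}{Program~\ref{prog:denoised}}

\title{Fair Set Selection with Noisy Protected Attributes,\\ One Swap at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness constraints on a selected subset are hard to enforce when group memberships are known only in probability.
Mehrotra and Celis address this with an algorithm that rounds a vertex of a linear program.
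Their main theorem says that, with high probability, its output is nearly fair and has at least the utility of the best fair subset.
We find that this theorem is false as printed: the best fair subset depends on the hidden groups, and no algorithm that does not see them can match it while staying nearly fair.

We therefore ask for the same guarantee against every subset that is chosen without seeing the groups, and give an elementary proof of it.
The algorithm starts with the $n$ most valuable items and swaps one item at a time while a quadratic penalty grows.
Its analysis expands one square, checks one invariant, and applies Hoeffding's inequality; linear programming and rounding are not needed.
The success probability is the one originally claimed, and the error terms are smaller.
With $p$ groups, the cardinality error drops from $p$ to $0$, and the fairness error from $p+2\delta n$ to $1+2\delta n$.
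\end{abstract}

\section{Introduction}
Shortlisting applicants and filling a page of search results are both instances of subset selection: out of $m$ items, choose $n$ of large total utility.
To keep a protected group from being crowded out, one can bound the number of items taken from each group.
Often, however, an item's group is not observed, and one only has a probability distribution for it.
Mehrotra and Celis~\cite{MC} study this setting.
They constrain the \emph{expected} number of items from each group, compute an optimal vertex of the resulting linear relaxation, bound its number of fractional coordinates by a rank argument, and round those coordinates up.

To see what one can hope for, suppose that there is a large pool of equally good candidates who look identical, and that each belongs to a minority group with probability $1/4$.
The pool almost certainly contains a perfectly balanced shortlist.
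Yet only someone who knows the groups can find it; anyone else picks about three majority candidates for each minority one.
So the best fair subset is out of reach, and the meaningful competitors are those with the same information as the algorithm.
This raises the following question.

\begin{quote}
\emph{Is there a short and elementary proof that one can select a nearly fair subset whose utility matches that of every fair competitor with the same information?}
\end{quote}

\subsection{Our contributions}
We first show that the main theorem of~\cite{MC} (Theorem~3.1 there) cannot be proved as printed.
The example above refutes it, for their algorithm and for every other algorithm that does not see the groups (Theorem~\ref{thm:impossible}).

We then prove a corrected theorem (Theorem~\ref{thm:main}), whose one weakening is the benchmark.
We keep polynomial running time, the success probability $1-4p\exp(-\delta^2n/3)$, and a utility comparison with no loss.
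We also remove the dependence on $p$ from both error terms.

The proof dispenses with the relaxation, the linear-programming solver, the rank argument, and the rounding step.
They are replaced by a single observation.
A random swap toward a good solution shrinks the utility surplus over that solution at rate $1/n$, but shrinks the \emph{squared} constraint violation at rate about $2/n$.
Hence the violation can be brought down before the surplus runs out.
The only result that we use without proof is Hoeffding's inequality.

\subsection{Related work}
\paragraph{Selection and ranking with noise.}
The model, the denoised program, and the use of concentration to pass from expected to true counts are due to~\cite{MC}.
Mehrotra and Vishnoi~\cite{MV} treat the more general problem of ranking, by solving a linear program and applying dependent rounding.
They compare against fixed rankings that are nearly fair with high probability, and show that such rankings are feasible for their program.
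Our corrected benchmark, and the corresponding step of our proof, follow theirs.
We are not aware of an earlier counterexample to the theorem of~\cite{MC}, or of a proof of its corrected form that avoids linear programming.

\paragraph{Swaps and penalties.}
The ingredients of our argument are known.
Averaging over swaps with an optimal solution is the usual way to analyze local search~\cite{NWF}, and Lang and Skowron~\cite{LS} use swaps to approximate proportional representation.
Growing quadratic penalties go back to Courant~\cite{Courant}.
Our estimate of the squared distance is of the kind used in the Frank--Wolfe method~\cite{FW} and in Maurey's approximate Carath\'eodory lemma (see~\cite{Barman}).
Closest in spirit are the distorted objectives of Feldman~\cite{Feldman} and Harshaw et al.~\cite{HFWK} for submodular maximization.
There, the weight of a nonlinear term changes over time, so that nothing is lost on a linear term and its optimal value need not be guessed.
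We use the same device.

\section{Model}
\subsection{Selection problem and noise model}
There are $m$ items, with utilities $w_1,\dots,w_m\geq 0$.
A \emph{selection} is a set $S\subseteq[m]$ of exactly $n$ items, and its value is $w(S):=\sum_{i\in S}w_i$.
One protected attribute partitions the items into hidden groups $G_1,\dots,G_p$.
We take $p\geq2$, since nothing is hidden when $p=1$.
All numerical inputs are rational.
After multiplying by a common denominator, we may and do assume that \emph{the utilities are integers}.

\begin{definition}[\bf Noise~\cite{MC}]
Each item $i$ comes with a known probability vector $q_i\in[0,1]^p$.
Given the observed data, item $i$ lies in $G_\ell$ with probability $q_{i\ell}$, independently of the other items.
\end{definition}

\noindent Throughout, the observed data are fixed.
We write $q(S):=\sum_{i\in S}q_i\in\R^p$, so that $q_\ell(S)=\Ex|S\cap G_\ell|$.

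\begin{fact}[\bf Hoeffding's inequality~\cite{Hoeffding}]\label{fact:hoeffding}
Let $X$ be a sum of $k$ independent random variables with values in $[0,1]$, and let $t>0$.
Then each of the events $X\geq\Ex X+t$ and $X\leq \Ex X-t$ has probability at most $\exp(-2t^2/k)$.
\end{fact}

\subsection{Target problem}
Given bounds $0\leq L_\ell\leq U_\ell$, the problem we would like to solve is
\begin{equation}
\max_{|S|=n}\ w(S)\qquad\text{s.t.}\qquad L_\ell\leq|S\cap G_\ell|\leq U_\ell\quad\text{for all }\ell\in[p].\tag{Target}\label{prog:target}
\end{equation}
A set has \emph{violation at most $v$} if $L_\ell-v\leq|S\cap G_\ell|\leq U_\ell+v$ for all $\ell$.
Fix $\delta\in(0,1)$ and put
\[
\eta:=4p\exp(-\delta^2n/3).
\]
Theorem~3.1 of~\cite{MC} asserts that a polynomial-time algorithm, which reads only $(n,q,w,L,U,\delta)$, outputs a set that has the following properties with probability at least $1-\eta$:
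\begin{itemize}
\item[(P1)] its value is no less than the optimum of \target{};
\item[(P2)] its size differs from $n$ by at most $p$;
\item[(P3)] its violation is at most $p+2\delta n$.
\end{itemize}

\subsection{Denoised problem}
Let $B:=\prod_{\ell\in[p]}[L_\ell-\delta n,\,U_\ell+\delta n]$.
The denoised program of~\cite{MC} is
\begin{equation}
\max_{|S|=n}\ w(S)\qquad\text{s.t.}\qquad q(S)\in B.\tag{Denoised}\label{prog:denoised}
\end{equation}
We measure infeasibility for this program by the squared Euclidean distance
\[
\Phi(S):=\min_{b\in B}\|q(S)-b\|^2,
\]
which can be computed one coordinate at a time.

\subsection{Blind selections}
The proof in~\cite{MC} argues that an optimal solution of \target{} is likely to be feasible for \denoised{}.
It does so by applying a concentration bound (Lemma~3.3 there) to that solution.
The bound is valid for a set fixed in advance, but the optimal solution is a function of the groups.
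The sets to which the argument does apply are the following.

\begin{definition}[\bf Blind]
A possibly random set of items is \emph{blind} if it is independent of $(G_1,\dots,G_p)$.
\end{definition}

\noindent Every fixed set is blind.
So is the output of any algorithm that reads only the observed data, even one that is randomized or has unlimited running time.

\section{Theoretical results}
The following is the corrected form of~\cite[Theorem 3.1]{MC}.

\begin{theorem}[\bf Nearly fair selection by swaps]\label{thm:main}
Algorithm~\ref{alg:swap} is deterministic and runs in time polynomial in the bit length of its input.
For every blind selection $Y$, the following holds with probability at least $1-\eta$.
If $Y$ is feasible for \target{}, or even has violation at most $\delta n/2$, then the algorithm returns a set $S$ such that
\begin{enumerate}
\item $w(S)\geq w(Y)$,
\item $|S|=n$, and
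\item $S$ has violation at most $1+2\delta n$.
\end{enumerate}
Moreover, if \denoised{} is feasible, then the algorithm always returns a selection whose value is at least the optimum of \denoised{}, and item~3 holds with probability at least $1-\eta$.
\end{theorem}

\noindent In the algorithm, a \emph{neighbor} of a selection $S$ is a selection $T$ with $|T\setminus S|\leq1$.
In particular, $S$ is its own neighbor.

\begin{algorithm}[h]
\caption{Swaps under a growing penalty}\label{alg:swap}
\DontPrintSemicolon
\KwIn{$n,q,w,L,U,\delta$}
$S\gets$ a selection of maximum value (the top $n$ items)\;
$W\gets w(S)+1$,\quad $\lambda\gets 1/(1+\Phi(S))$,\quad $\eps\gets\frac1n-\frac1{n+1}$\;
\While{$\Phi(S)>2(n+1)$}{
  \lIf{$\lambda\geq W$}{\Return \textsc{Fail}}
  $\lambda\gets(1+\eps)\lambda$\;
  $S\gets$ a neighbor $T$ of $S$ that maximizes $w(T)-\lambda\Phi(T)$\;
}
\Return $S$\;
\end{algorithm}

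\begin{remark}[\bf When the printed conclusion survives]
Suppose that, on a given instance, \emph{some} blind selection satisfies (P1) and has violation at most $\delta n/2$, with probability at least $1-\beta$.
Taking it as $Y$ shows that Algorithm~\ref{alg:swap} satisfies (P1)--(P3) with probability at least $1-\beta-\eta$.
Also, by the last sentence of the theorem, (P1) holds whenever an optimal solution of \target{} is feasible for \denoised{}.
This is the event on which the proof in~\cite{MC} relies.
\end{remark}

\subsection{Proof overview and impossibility result}
The first lemma describes the effect of one random swap.

\begin{lemma}[\bf One swap]\label{lem:swap}
Let $S$ be a selection and let $Y$ be feasible for \denoised{}.
There is a random neighbor $T$ of $S$ with
\[
\Ex\,w(T)=\Bigl(1-\frac1n\Bigr)w(S)+\frac1n\,w(Y)
\qquad\text{and}\qquad
\Ex\,\Phi(T)\leq\Bigl(1-\frac2n\Bigr)\Phi(S)+2.
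\]
\end{lemma}

\noindent As long as $\Phi(S)>2(n+1)$, the penalty thus decays faster than the surplus $w(S)-w(Y)$.
The difference in rates pays for the increase in $\lambda$, so $w(S)-\lambda\Phi(S)$ stays above $w(Y)-1$.
This gives the second lemma.

\begin{lemma}[\bf No loss in value]\label{lem:alg}
If $Y$ is feasible for \denoised{}, then Algorithm~\ref{alg:swap} returns a selection $S$ with $w(S)\geq w(Y)$.
\end{lemma}

\noindent Theorem~\ref{thm:main} then follows from Hoeffding's inequality.
The stopping rule leaves an error of about $\sqrt{2n}$ in the expected counts.
This fits within the allowed violation, because $\delta n>\sqrt{6n}$ whenever $\eta<1$.

\subsubsection{Impossibility result}
The benchmark has to be changed even for equal representation of two groups, and even if the size of the output is unrestricted.

\begin{theorem}[\bf The printed statement is false]\label{thm:impossible}
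Let $p=2$ and $\delta=1/20$.
For every even $n\geq80$, there is an instance on which \target{} and \denoised{} are always feasible, but every blind set satisfies both (P1) and (P3) with probability at most $3e^{-n/32}$.
\end{theorem}

\noindent For these parameters, \cite[Theorem 3.1]{MC} promises success with probability at least $1-8e^{-n/1200}$.
This exceeds $0.7$ once $n\geq4000$.

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:main}}
\subsubsection{Proof of Lemma~\ref{lem:swap}}
\begin{proof}
Take a bijection $\pi\colon S\to Y$ that fixes every item of $S\cap Y$.
Draw $i\in S$ uniformly, and let $T:=(S\setminus\{i\})\cup\{\pi(i)\}$.
Then $T$ is a neighbor of $S$, and $\Ex\,w(T)=w(S)+(w(Y)-w(S))/n$.
Likewise, $d:=q(T)-q(S)=q_{\pi(i)}-q_i$ has mean $(q(Y)-q(S))/n$.
As the difference of two probability vectors, it satisfies $\|d\|^2\leq2$.

Let $b$ be the point of $B$ nearest to $q(S)$, and let $r:=q(S)-b$, so that $\|r\|^2=\Phi(S)$.
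If $r_\ell>0$, then $b_\ell$ is the upper endpoint of the $\ell$-th interval of $B$, and if $r_\ell<0$, it is the lower endpoint.
Since $q(Y)\in B$, it follows that $\langle r,q(Y)-b\rangle\leq0$, that is, $\langle r,q(Y)-q(S)\rangle\leq-\Phi(S)$.
Therefore
\[
\Ex\,\Phi(T)\leq\Ex\|q(T)-b\|^2=\|r\|^2+2\langle r,\Ex d\rangle+\Ex\|d\|^2\leq\Phi(S)-\frac2n\Phi(S)+2.\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:alg}}
\begin{proof}
We show that, each time the loop condition is tested,
\begin{equation}
w(S)-\lambda\Phi(S)>w(Y)-1.\label{eq:invariant}
\end{equation}
This is true at the start, when $w(S)\geq w(Y)$ and $\lambda\Phi(S)<1$.
Suppose that it holds and that $\Phi(S)>2(n+1)$.
Then $\lambda\leq\lambda\Phi(S)<w(S)+1\leq W$, so the algorithm does not fail.
Since $2<\Phi(S)/(n+1)$, the neighbor $T$ from Lemma~\ref{lem:swap} satisfies
\[
(1+\eps)\,\Ex\,\Phi(T)\leq(1+\eps)\Bigl(1-\frac1n-\eps\Bigr)\Phi(S)\leq\Bigl(1-\frac1n\Bigr)\Phi(S).
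\]
Consequently,
\[
\Ex\bigl[w(T)-(1+\eps)\lambda\Phi(T)\bigr]\geq\Bigl(1-\frac1n\Bigr)\bigl(w(S)-\lambda\Phi(S)\bigr)+\frac1n\,w(Y)>w(Y)-1.
\]
The best neighbor does at least as well as this average, so \eqref{eq:invariant} is preserved.

Since $\lambda$ grows geometrically and the algorithm never fails, the loop ends and a selection $S$ is returned.
By \eqref{eq:invariant}, $w(S)>w(Y)-1$, and both values are integers.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\textbf{Run time.}
Let $\Phi_0$ be the initial value of $\Phi(S)$.
Each iteration multiplies $\lambda$ by $1+\frac1{n(n+1)}$, so there are $O\bigl(n^2\log(2W(1+\Phi_0))\bigr)$ iterations on any input.
Each one compares at most $nm+1$ neighbors, using rationals of polynomial bit length.

\medskip\noindent\textbf{Correctness.}
We may assume that $\eta<1$, and hence that $\delta^2n>3\ln 8>6$.
We exclude two events.

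The first is that $Y$ has violation at most $\delta n/2$ but $q(Y)\notin B$.
Condition on $Y$, which does not change the distribution of the groups.
If $q(Y)\notin B$, fix a coordinate $\ell$ in which it lies outside $B$, say $q_\ell(Y)>U_\ell+\delta n$; the other case is symmetric.
The event then forces $|Y\cap G_\ell|<q_\ell(Y)-\delta n/2$.
By Fact~\ref{fact:hoeffding}, this has probability at most $\exp(-\delta^2n/2)$.

The second is that the algorithm returns a selection $S$ with $\bigl||S\cap G_\ell|-q_\ell(S)\bigr|>\delta n/\sqrt6$ for some $\ell$.
The output is determined by the observed data, so by Fact~\ref{fact:hoeffding} this has probability at most $2p\exp(-\delta^2n/3)$.

The two probabilities sum to at most $\eta$.
Outside the first event, if $Y$ has violation at most $\delta n/2$, then it is feasible for \denoised{}, and Lemma~\ref{lem:alg} gives items~1 and~2.
Any returned $S$ has $q(S)$ within distance $\sqrt{2n+2}\leq1+\sqrt{2n}\leq1+\delta n/\sqrt3$ of $B$.
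So, outside the second event, its violation is at most
\[
\delta n+\Bigl(1+\frac{\delta n}{\sqrt3}\Bigr)+\frac{\delta n}{\sqrt6}\leq1+2\delta n,
\]
because $1/\sqrt3+1/\sqrt6<0.99$.
This is item~3.
For the last sentence of the theorem, apply Lemma~\ref{lem:alg} to an optimal solution of \denoised{} and exclude only the second event.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:impossible}}
\begin{proof}
Set $L_1=L_2=0$ and $U_1=U_2=n/2$.
The instance has a set $H$ of $4n$ items with utility $1$ and $q_i=(3/4,1/4)$.
It also has $n$ items with utility $0$, half of them with $q_i=(1,0)$ and half with $q_i=(0,1)$.
These $n$ items always form a feasible solution of both programs.

Each $|H\cap G_\ell|$ has mean at least $n$.
By Fact~\ref{fact:hoeffding}, both are at least $n/2$ except with probability at most $2e^{-n/8}$.
In that case, the optimum of \target{} is $n$.

Let $X$ be a blind set, and condition on it.
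If $|X\cap H|<n$, then $w(X)<n$, so (P1) holds with probability at most $2e^{-n/8}$.
Otherwise, fix $n$ items of $X\cap H$.
By Fact~\ref{fact:hoeffding}, more than $5n/8$ of them lie in $G_1$, except with probability at most $e^{-n/32}$.
Then $|X\cap G_1|-U_1>n/8\geq2+n/10=p+2\delta n$, so (P3) fails.
In both cases, the success probability is at most $3e^{-n/32}$.
\end{proof}

\noindent The items of utility $0$ serve only to make both programs feasible.
Deleting them gives a counterexample in which all items are independent and identically distributed.

\section{Theoretical results with multiple protected attributes}
Suppose that there are $s$ attributes, that the $k$-th takes $p_k$ values, and let $P:=\sum_k p_k$.
Let $q_i\in\R^P$ be the concatenation of the $s$ probability vectors of item $i$, and define $B\subseteq\R^P$ and $\Phi$ as before.
Now $\|q_j-q_i\|^2\leq2s$, so Lemma~\ref{lem:swap} holds with $2s$ in place of its additive $2$.
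If the threshold in Algorithm~\ref{alg:swap} is raised to $2s(n+1)$, the proof of Lemma~\ref{lem:alg} goes through unchanged.
The same two excluded events then give Theorem~\ref{thm:main} with failure probability $(2P+1)\exp(-\delta^2n/3)$ and violation at most
\[
\Bigl(1+\frac1{\sqrt6}\Bigr)\delta n+\sqrt{2s(n+1)}.
\]
When $\delta^2n\geq6s$, this is again at most $1+2\delta n$.

\section{Limitations and future work}
We have not proved the theorem of~\cite{MC} with its printed benchmark, and Theorem~\ref{thm:impossible} shows that this cannot be done.
For a large number of attributes, our term $\sqrt{2s(n+1)}$ can exceed the rounding error $1+\sum_k(p_k-1)$ in the extension given in~\cite[Section 6]{MC}.
A penalty that grows faster than a square may reduce this dependence on $s$.
Finally, like~\cite{MC}, we assume that the vectors $q_i$ are accurate and that items are independent, and we have not evaluated the swap algorithm empirically.

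\section{Conclusion}
When protected attributes are noisy, a nearly fair selection cannot always match the utility available to someone who knows them.
It can match every fair selection made from the observed data.
This holds with exactly $n$ items, and the proof needs only single swaps, a quadratic penalty, and Hoeffding's inequality.

\end{document}
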